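# On Integrating the Laplace Expansion of the Nearest Neighbor Risk over a Half-Line: Counterexamples and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional risk of the two-class nearest neighbor rule has a Laplace expansion in powers of $1/m$, where $m$ is the sample size. Rizk (2022) bounds the finite sample risk $R_m$ on a half-line by integrating this expansion. We study what the expansion implies about $R_m$ for $C^2$ class densities with a positive mixture density $f$. In general it implies no rate: there are analytic problems with arbitrarily light tails for which every coefficient is bounded and $R_m$ tends to its limit $R_\infty$ arbitrarily slowly. Suppose next that the coefficient of $m^{-2}$ is absolutely integrable. If $f$ is decreasing, then $R_m-R_\infty=o(m^{-1})$. If $f$ is completely monotone, then $R_m\le R_\infty+o(m^{-3/2})$. Analytic examples show that neither rate can be improved. For decreasing $f$ we also prove a bound without a remainder term, in which the second-order term is replaced by its square root, and we show that the square root is optimal.

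**Keywords:** Nearest neighbor classification, finite sample risk, Laplace's method, lower bounds, unbounded support, completely monotone density.

## 1 Introduction

The nearest neighbor rule goes back to Fix and Hodges [1], and its limiting risk $R_\infty$ was found by Cover and Hart [2]. Cover [3] showed that the convergence can be arbitrarily slow, but that $R_m=R_\infty+O(m^{-2})$ on the line for smooth densities bounded away from zero. Fukunaga and Hummels [4] computed the leading correction in $d$ dimensions. Psaltis et al. [5] and Snapp and Venkatesh [6] obtained complete expansions on bounded supports. For unbounded supports, Rizk [7] expanded the conditional risk at a fixed point by Laplace's method. In [8] he integrated this expansion up to a cut-off $k(m)$ to bound $R_m$ for analytic densities on a half-line, with the Pareto and exponential distributions as examples.

Unbounded supports have also been treated for a growing number of neighbors by Gadat et al. [9], Cannings et al. [10] and Zhao and Lai [11], and for matching estimators by Viel [12]. These works make quantitative assumptions on local smoothness and on tails. The approach of [8] asks for less: one computes the coefficients from the densities and integrates them. We show that this gives no rate in general, and that integrability of the first coefficient gives the sharp exponents $1$ for decreasing and $3/2$ for completely monotone mixture densities. To our knowledge, neither the examples nor the matching upper bounds were known.

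## 2 The finite sample risk

The support is a half-line $S=[\beta,\infty)$, and after a translation we take $\beta=0$. Throughout, the class densities $f_1,f_2$ belong to $C^2(S)$, the priors are $p_1,p_2$, and $f=p_1f_1+p_2f_2$ is positive on $S$. Let $F$ and $\mu$ be the distribution function and the measure with density $f$. Put
$$\psi=(p_1f_1-p_2f_2)/f .$$
A pair $(f,\psi)$ with $|\psi|<1$ determines a problem through $p_if_i=f(1\pm\psi)/2$. We call a problem *analytic* if $f_1,f_2$ are positive and real analytic on $S$.

Let $X'$ be the nearest neighbor of the test point $X$ among $m$ independent training points. The pair $(X,X')$ has density
$$m f(x)f(x')\bigl(1-P(|X-x|\le|x'-x|)\bigr)^{m-1}. \tag{1}$$
Given $(X,X')$, the error probability is $(1-\psi(X)\psi(X'))/2$. Hence
$$R_m-R_\infty=\tfrac12D_m(\psi),\qquad D_m(\phi)=E\bigl[\psi(X)(\phi(X)-\phi(X'))\bigr]. \tag{2}$$
For a given problem, $D_m$ is linear in $\phi$.

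For $x\in S$ and $0<t<1$, let $B=B(x,t)=[x-r,x+r]\cap S$ be the ball of $\mu$-mass $t$. Write $f_\pm=f(x\pm r)$, with $f=0$ outside $S$, and
$$b_\phi(x,t)=\frac{f_+\,\phi(x+r)+f_-\,\phi(x-r)}{f_++f_-}-\phi(x). \tag{3}$$
Then (1) gives
$$E[\phi(X')\mid X=x]-\phi(x)=\int_0^1b_\phi(x,t)\,m(1-t)^{m-1}dt. \tag{4}$$

For smooth densities and fixed $x>0$ there is a Taylor expansion $b_\psi(x,t)\sim\sum_{n\ge2}a_n(x)t^n$. Each $a_n$ is a linear form in $\psi',\dots,\psi^{(n)}$ whose coefficients are polynomials in $1/f,f,\dots,f^{(n)}$, and it is homogeneous of degree $-n$ in $f$. Substitution in (4) gives the Laplace expansion of the conditional risk,
$$R_m(x)\sim R_\infty(x)+\sum_{n\ge2}c_n(x)m^{-n}, \tag{5}$$
where $c_n$ is a universal linear combination of $\psi a_2,\dots,\psi a_n$.

A dot denotes differentiation with respect to $u=F(x)$, so $\dot\phi=\phi'/f$. Put
$$\kappa=-\dot f/f,\qquad L\phi=(f^2\phi')'/f^4=\ddot\phi-3\kappa\dot\phi .$$
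Then $a_2=L\psi/8$, and
$$c_2=-\frac{\psi L\psi}{8}=p_1p_2\,\frac{f_1f_2''f-2f_1f_2f''+f_1''f_2f}{4f^5}. \tag{6}$$
Thus $c_2f$ is the integrand of the $m^{-2}$ term in [8]. Formula (6) defines $c_2$ for all $C^2$ densities. We set
$$\Lambda(k)=\int_0^k|c_2|\,d\mu,\qquad \Lambda=\Lambda(\infty).$$

Termwise integration of (5) suggests that $\Lambda<\infty$ forces $R_m-R_\infty=O(m^{-2})$. In this paper we find what it does force for arbitrary, decreasing and completely monotone $f$.

## 3 Methods

The letters $c,C$ denote positive absolute constants. We fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Throughout, $(\varepsilon_m)$ is an arbitrary positive sequence tending to zero.

The examples are made analytic by Whitney's theorem [14, Lemma 6]: *if $\phi$ is smooth on an open interval and $\delta$ is positive and continuous there, then some real analytic $\tilde\phi$ satisfies $|\tilde\phi^{(n)}(x)-\phi^{(n)}(x)|<\delta(x)$ for all $x$ and $0\le n\le1/\delta(x)$.* We apply it after extending our functions smoothly across the left endpoint.

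### 3.1 Arbitrary mixture densities

Define
$$V(\phi)=\int_S|\phi'|\,dx,\qquad N(\phi)=|\dot\phi(0)|+\int_S\bigl(|\ddot\phi|+|\kappa\dot\phi|\bigr)d\mu .$$

**Lemma 3.1.1** (i) If $\phi$ is locally Lipschitz, then $E|\phi(X)-\phi(X')|\le2V(\phi)/(m+1)$.

(ii) If $\phi\in C^2(S)$, then $|D_m(\phi)|\le4N(\phi)/m^2$.

**Proof:** (i) We use the standard exchangeability argument. If $X\le y<X'$, then $X$ is the largest of those of the $m+1$ points that do not exceed $y$. This and the mirror argument give
$$P(X\le y<X')\le\frac1{m+1},\qquad P(X'\le y<X)\le\frac1{m+1}. \tag{7}$$
Now integrate against $|\phi'(y)|\,dy$.

(ii) Let $\nu$ have density $|\ddot\phi|+|\kappa\dot\phi|$ with respect to $\mu$, together with an atom $|\dot\phi(0)|$ at $0$. We claim that $|b_\phi|\le t\nu(B)$.

Let $p$ be a value of $\dot\phi$ on $B$ of least modulus. The oscillation of $\phi-pF$ on $B$ is at most $t\int_B|\ddot\phi|d\mu$. If $0\in B$, then $|p\,b_F|\le t|\dot\phi(0)|$. Otherwise put $\lambda=\int_B|\kappa|d\mu$, which bounds the oscillation of $\log f$ on $B$. The ratio of $f_+\mu([x,x+r])$ to $f_-\mu([x-r,x])$ lies in $[e^{-2\lambda},e^{2\lambda}]$. So $|b_F|\le t\tanh\lambda\le t\lambda$, and $|p\,b_F|\le t\int_B|\kappa\dot\phi|d\mu$. This proves the claim.

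Since $z\in B(x,t)$ implies $|F(z)-F(x)|\le t$, every measure $\nu$ satisfies
$$\int\nu(B(x,t))\,d\mu(x)\le2t\,\nu(S). \tag{8}$$
The result follows from (4), because $\int_0^1t^2m(1-t)^{m-1}dt\le2/m^2$. ∎

Obtaining slow convergence from many light cells is a classical idea; see [3] and [13, Chapter 7]. The new point below is that the cells can be joined so that no coefficient of (5) detects the joins.

**Theorem 3.1.2** Let $g$ be a smooth positive density on $S$, let $\delta$ be positive and continuous on $S$, and let $n_0\ge2$. There is an analytic problem with $f\le2g$ such that
$$|c_n(x)|\le\delta(x)\quad\text{whenever }2\le n\le n_0+x,$$
and yet $R_m-R_\infty\ge\varepsilon_m$ for all sufficiently large $m$. In particular, if $\delta$ is bounded, then every $c_n$ is bounded.

**Proof:** After decreasing $\delta$, it suffices to obtain the bound for $a_n$ in place of $c_n$.

First, we choose the cells. Take $w_1\ge w_2\ge\dots>0$ with sum $1$ such that, for large $m$,
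$$\tau_m:=\sum_{j:\,w_j\le1/(100m)}w_j\ \ge\ \sqrt{\varepsilon_m}+m^{-1/2}.$$
This is achieved by splitting each mass $2^{-i}$ into sufficiently many equal parts. Let $\gamma$ be the measure with density $g$. Choose $0=y_0<y_1<\cdots$ so that the cell $[y_{j-1},y_j]$ has $\gamma$-mass $w_j$. Around each $y_j$, $j\ge1$, choose an interval $I_j=[y_j-2d_j,y_j+2d_j]$ in $S$ with $\gamma(I_j)\le2^{-j}w_{j+1}/100$. Outside these intervals put $f_0=g$, and put $\psi_0=(-1)^j/2$ on the $j$th cell.

Second, we join the cells. Fix $j$ and write $y=y_j$, $d=d_j$ and $g_*=\min_{I_j}g$. For large $\lambda$, define on $I_j$
$$\zeta=1-\chi\bigl(\lambda(|x-y|-d)\bigr),\qquad f_0=\zeta\,\frac{g_*\cosh\lambda(x-y)}{e\cosh\lambda d}+(1-\zeta)g,\qquad \psi_0'=\pm W\zeta f_0^{-2}.$$
Here $W=1/\int\zeta f_0^{-2}dx$, and the sign is chosen so that $\psi_0$ passes from its value on the left to its value on the right. Then $f_0\le g$. Integration over $|x-y|\le1/\lambda$ shows that $W=O(\lambda e^{-2\lambda d})$.

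On $|x-y|<d$, both $f_0$ and $f_0\psi_0$ solve $v''=\lambda^2v$. Every solution satisfies
$$v(x+r)+v(x-r)=2v(x)\cosh\lambda r. \tag{9}$$
By (3), all the $a_n$ vanish there. They also vanish where $\psi_0$ is constant.

On the remaining set $d\le|x-y|\le d+1/\lambda$ we have $f_0\ge g_*/e$. The derivatives of $f_0$ grow polynomially in $\lambda$, while those of $\psi_0$ are exponentially small. So we can choose $\lambda=\lambda_j$ such that $|a_n(x)|<2^{-n}\delta(x)$ for $n\le n_0+x$.

Third, we approximate $f_0,\psi_0$ by analytic functions $\tilde f,\psi$. We do this so closely that these inequalities persist and
$$|\tilde f/f_0-1|\le0.01,\qquad|\psi-\psi_0|\le\tfrac14,\qquad V(\psi^2-\psi_0^2)\le1 .$$
Put $f=\tilde f/\int\tilde f$. By homogeneity, $|a_n(x)|\le\delta(x)$ for $n\le n_0+x$. Also $f\le1.1g$ everywhere, and $f\ge0.9g$ outside $\bigcup I_j$.

Finally, we estimate the risk from
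$$2D_m(\psi)=E(\psi(X)-\psi(X'))^2+E[\psi^2(X)-\psi^2(X')]. \tag{10}$$
The function $(\frac14-\psi_0^2)1_{I_j}$ is nonnegative, with variation $1/2$ and $\mu$-integral at most $2^{-j}$. By Lemma 3.1.1(i), the last term of (10) is at least
$$-\frac2m-\sum_j\min(2^{-j},m^{-1})\ge-\frac{C\log m}m .$$

Let $J$ be the first index with $w_J\le1/(100m)$. Consider the points $x>y_{J-1}$ outside $\bigcup I_j$ with $\mu([y_{J-1},x])\ge1/m$. They have total $\mu$-mass at least $0.8\tau_m-1/m$.

For such $x$, the ball $B(x,1/m)$ lies to the right of $y_{J-1}$ and has $\gamma$-mass $M\ge1/(1.1m)$. Since $w_j$ is monotone, its parts in the even and in the odd cells differ in $\gamma$-mass by at most $3w_J\le0.04M$. The intervals $I_j$ occupy at most $0.03M$ of it. Hence the points $x'$ of this ball with $|\psi(x')-\psi(x)|\ge1/2$ have $\mu$-mass at least $1/(3m)$. By (1), $X'$ is such a point with conditional probability at least $1/(3e)$. Therefore
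$$R_m-R_\infty\ge c\tau_m-Cm^{-1}\log m,$$
which exceeds $\varepsilon_m$ for large $m$. ∎

### 3.2 Decreasing mixture densities

Let $G=\{\psi\psi'>0\}$ be the set on which $|\psi|$ grows, and let $h=\max(\psi\dot\psi,0)$. We show that $\Lambda$ controls the growth of $|\psi|$. The examples will show that $|\psi|$ can nevertheless fall abruptly with almost no contribution to $\Lambda$.

**Lemma 3.2.1** Let $f$ be nonincreasing.

(i) For every $k>0$, $\int_0^k|\psi'|dx\le2+2\sqrt{8\Lambda(k)}$.

(ii) If $\Lambda<\infty$, then $1_G\dot\psi^2$, $\kappa h$ and $\dot h$ are $\mu$-integrable.

**Proof:** Here $\kappa\ge0$. The function $h$ is locally Lipschitz, and $\dot h=0$ almost everywhere outside $G$. On $G$, (6) reads
$$8c_2=\dot\psi^2+3\kappa h-\dot h. \tag{11}$$
Consequently
$$\int_{G\cap[0,k]}(\dot\psi^2+3\kappa h)\,d\mu\le h(k)+8\Lambda(k). \tag{12}$$

(i) Let $k'$ be the last zero of $h$ in $[0,k]$, or $0$ if there is none. By (12) at $k'$ and the Cauchy–Schwarz inequality, the total increase of $|\psi|$ on $[0,k']$ is at most $\sqrt{8\Lambda(k)}$. The total decrease exceeds the total increase by at most $1$. On $[k',k]$ the function $|\psi|$ is monotone, so it varies by at most $1$.

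(ii) By (11), the $u$-derivative of $f^3h$ is at least $-8f^3|c_2|$. Since $\psi$ and $f$ are bounded, $f^3h=f^2\max(\psi\psi',0)$ has lower limit $0$ at infinity. Integrating from $x$ to infinity and using the monotonicity of $f$, we get $h(x)\le8\Lambda$. Now apply (12) and then (11). ∎

**Theorem 3.2.2** Let $f$ be nonincreasing.

(i) For all $m\ge1$ and $k>0$,
$$|R_m-R_\infty|\le\frac{3+6\sqrt{\Lambda(k)}}{m+1}+1-F(k). \tag{13}$$

(ii) If $\Lambda<\infty$, then $\psi(\infty)=\lim_{x\to\infty}\psi(x)$ exists and $R_m-R_\infty=o(m^{-1})$.

(iii) If $\Lambda<\infty$ and $\psi(\infty)\ne0$, then
$$\lim_{m\to\infty}m^2(R_m-R_\infty)=\int_Sc_2\,d\mu-\frac{3\psi(0)\psi'(0)}{8f(0)}. \tag{14}$$

**Proof:** (i) By (7), $P(\max(X,X')>k)\le1-F(k)+1/(m+1)$. Outside this event we may replace $\psi(x)$ by $\psi(\min(x,k))$ in (2). Lemmas 3.1.1(i) and 3.2.1(i) then give (13).

(ii) We have $V(\psi)<\infty$, so $\psi(\infty)$ exists. Write $\psi=\phi_1+\phi_2$, where $\phi_2'=\chi(x-k)\psi'$. By Lemma 3.1.1, $D_m(\phi_1)=O(m^{-2})$ and $m|D_m(\phi_2)|\le2V(\phi_2)$. The last bound tends to $0$ as $k\to\infty$.

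(iii) Now $L\psi$ is $\mu$-integrable. The function $f^3\dot\psi=f^2\psi'$ has $u$-derivative $f^3L\psi$, so it has a limit at infinity. This limit is $0$ because $\psi$ is bounded. Hence
$$|\dot\psi(x)|\le\int_x^\infty|L\psi|\,d\mu\to0 .$$
The $u$-derivative of $|\dot\psi|$ is at least $3\kappa|\dot\psi|-|L\psi|$. So $\kappa\dot\psi$ is integrable, and then so is $\ddot\psi$. It follows that $N(\phi_2)\to0$ as $k\to\infty$.

Fix $k$ and let $t\to0$. Taylor's formula gives $b_{\phi_1}=t^2(L\phi_1/8+o(1))$, uniformly over the points with $r<x$. The other points form an interval $0\le F(x)\le t/2+O(t^2)$, on which $b_{\phi_1}=\dot\psi(0)(t-F(x))+O(t^2)$. Thus
$$\int\psi\,b_{\phi_1}d\mu=\frac{t^2}8\Bigl(\int\psi L\phi_1\,d\mu+3\psi(0)\dot\psi(0)+o(1)\Bigr).$$
Insert this in (4) and (2). Since $m^2|D_m(\phi_2)|\le4N(\phi_2)$ and $\int|L\phi_2|d\mu\le3N(\phi_2)$, letting $k\to\infty$ proves (14). ∎

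We now show that (i) and (ii) are sharp. For the rest of this subsection, functions are written in the variable $u$, and $U=F(X)$, $U'=F(X')$. A positive function $f(u)$ on $[0,1)$ with $\int_0^1du/f=\infty$ defines a density on $S$ through $x=\int_0^udv/f(v)$.

**A tooth.** Let $\rho$ be a small and $A$ a large absolute constant, fixed in Lemma 3.2.3. Take an interval $I=[u_0,u_0+\ell]$, a height $0<s\le1/2$ and an integer $m$ with $ms\ell\ge A$. Put $z=u_0+\ell/2$ and $Z=[z,z+\rho^3/m]$. Given $f_*>0$ and $0<\sigma\le m^{-1/3}$, let
$$f_0=\begin{cases}f_*&\text{on }[u_0,\,z-1/m),\\ \sigma f_*&\text{on }[z-1/m,\,z),\\ \rho^2\sigma f_*&\text{on }[z,\,u_0+\ell].\end{cases}$$
Smooth each step monotonically within an interval of length $\rho^6/m$ to its left.

The tooth is the function $T-Q$, where $T(u)=s\chi(8(u-u_0)/\ell)$ and $Q$ increases from $0$ to $s$ with
$$\dot Q=W\zeta f_0^{-3}.$$
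Here $W$ is a normalizing constant. The smooth cut-off $\zeta$ rises from $0$ to $1$ on $[u_0+\ell/8,u_0+\ell/4]$. It returns to $0$ on a final piece of $Z$ of length $\eta\le\rho^3/(2m)$. The tooth takes values in $[0,s]$ and vanishes outside $I$.

The integral of $\zeta f_0^{-3}$ to the left of $z$ is at most $4(\sigma f_*)^{-3}/m$. Over $Z$ it is at least $(\rho\sigma f_*)^{-3}/(2m)$. Hence
$$Q(z)\le8\rho^3s,\qquad W\le2sm(\rho\sigma f_*)^3. \tag{15}$$

For the density $f_0$ we have $LQ=W\dot\zeta f_0^{-3}$. Where $\zeta$ rises, the integral of $|LQ|$ is at most $2sm\rho^3\sigma^3$. Where $\zeta$ falls, this integral is at most $2sm\rho^{-3}$, and $T-Q\le2sm\rho^{-3}\eta$. So the contribution of the tooth to $\Lambda$ is at most
$$Cs^2/\ell+\epsilon, \tag{16}$$
where $\epsilon>0$ can be made arbitrarily small by the choice of $\sigma$ and $\eta$. If $u_0=0$ we may instead take $T\equiv s$, and then the contribution is at most $\epsilon$.

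**Lemma 3.2.3** There are absolute constants $\rho$, $A$ and $0<c_*\le1$ with the following property. If a problem satisfies $|\frac{d}{du}\log(f/f_0)|\le1$ and $|\psi-(T-Q)|\le\rho^3s$ on $I$, then $D_m(T-Q)\ge c_*s^2/m$.

**Proof:** Since $N(T)\le Cs/\ell$, Lemma 3.1.1 gives $|D_m(T)|\le Cs^2/(Am)$. Next,
$$-D_m(Q)=\int J(y)\,dQ(y),\qquad J(y)=E[\psi(U);\,U<y<U']-E[\psi(U);\,U'<y<U].$$

Each $y$ in the support of $dQ$ is at distance at least $\ell/8$ from the ends of $I$. On the two events above, no training point lies between $U$ and $y$. So the case $U\notin I$ contributes at most $2e^{-m\ell/8}/m\le16s/(Am)$ to $|J(y)|$. Together with (7), this gives $|J(y)|\le5s/m$.

Now let $y\in Z$. Apart from the case $U\notin I$, the second expectation is at most $3\rho^3s/m$, and the negative part of the first is at most $\rho^3s/m$. For the positive part, consider the event
$$\frac1{16m}\le z-U\le\frac1{8m},\qquad\frac{\rho^2}{16m}\le U'-z\le\frac{\rho^2}{8m}.$$
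For small $\rho$ it implies $U<y<U'$ and, by (15), $\psi(U)\ge s/2$.

For the density $f_0$, measure lengths on $S$ in units of $1/(m\sigma f_*)$. Then $X'-X\le1/4+\rho^4$, while the distance from $X$ back to the point $u=z-1/m$ is at least $7/8$. On $[z-1/m,z+1/m]$ the ratio $f/f_0$ varies by a factor at most $e^{2/m}\le2$. So for the density $f$ the ball centered at $X$ through $X'$ has mass at most $2/m$. By (1), the event has probability at least $c\rho^2/m$. Thus
$$J(y)\ge(c\rho^2-4\rho^3-16/A)\,s/m\qquad(y\in Z).$$
Using (15) for the part of $dQ$ outside $Z$, we obtain
$$D_m(T-Q)\ge(c\rho^2-C\rho^3-C/A)\,s^2/m .$$
Choose $\rho$ small and then $A$ large. ∎

**Theorem 3.2.4** (i) There are absolute constants $c,m_0$ such that, for every $m\ge m_0$ and $\lambda>0$, some analytic problem with decreasing $f$ and $\Lambda\le\lambda$ has
$$R_m-R_\infty\ge c\min\Bigl(1,\frac{1+\sqrt\lambda}{m}\Bigr).$$

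(ii) There is an analytic problem with decreasing $f$ and $\Lambda<\infty$ such that $R_m-R_\infty\ge\varepsilon_m/m$ for infinitely many $m$.

**Proof:** Place teeth on consecutive intervals $I_j$, starting at $0$, and let $\psi_0$ be their sum. The value $f_*$ of each tooth is the final value of $f_0$ on the preceding one. If there are finitely many teeth, continue $f_0$ as a smooth nonincreasing function proportional to $1-u$ near $1$. If there are infinitely many, take each $\sigma$ so small that $\int_{I_j}du/f_0\ge1$. In both cases $\int_0^1du/f_0=\infty$, and the choices below give $V(\psi_0)<\infty$.

Let $0<\epsilon\le1$. Choose an analytic $\kappa$ with $0<\kappa+\dot f_0/f_0<\epsilon$, and put $f=f_0(0)\exp(-\int_0^u\kappa)$. Since $f\le f_0$, this defines a decreasing analytic density on all of $S$. The change in $\Lambda$ is at most $\epsilon V(\psi_0)$.

Then choose an analytic $\psi=\psi_0+\phi$ so close to $\psi_0$ that $|\psi|<1$, that $N(\phi)\le\epsilon$, that $\Lambda$ changes by at most $\epsilon$, and that Lemma 3.2.3 applies to every tooth.

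(i) Use $n$ teeth with $s=1/2$ and $\ell=1/(2n)$, taking $T\equiv s$ in the first. By (16), $\Lambda$ exceeds $Cn(n-1)$ by as little as we wish. Hence
$$n=\min\bigl(1+\lfloor c\sqrt\lambda\rfloor,\ \lfloor m/(4A)\rfloor\bigr)$$
is admissible when $m\ge4A$. The two lemmas give $D_m(\psi)\ge nc_*/(4m)-4\epsilon/m^2$, which proves (i).

(ii) Take $\ell_j=2^{-j}$, $s_1=1/2$ and $s_{j+1}=c_*s_j^2/16$. Build the $j$th tooth for a sample size $m_j$. By (16) we can arrange that $\Lambda<\infty$.

At $m=m_j$ the $j$th tooth contributes at least $c_*s_j^2/m$ to $D_m(\psi)$. The later teeth have total variation at most $4s_{j+1}$, so they subtract at most half of this. The earlier teeth and $\phi$ subtract at most $C_j/m^2$, where $C_j$ depends only on the earlier teeth. It remains to choose each $m_j$ so large that $c_*s_j^2/2-C_j/m_j\ge2\varepsilon_{m_j}$. ∎

### 3.3 Completely monotone mixture densities

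A density on $S$ is completely monotone if it is a mixture of exponential densities. Then $f$ and $-f'$ are log-convex, so
$$f''/f=(-f'/f)(-f''/f')$$
is nonincreasing. The upper bound uses only this property and the monotonicity of $f$.

**Theorem 3.3.1** Suppose that $f$ and $f''/f$ are nonincreasing and that $\Lambda<\infty$. Then
$$R_m\le R_\infty+o(m^{-3/2}).$$
If in addition $\psi$ does not change sign beyond some point, then $R_m\le R_\infty+O(m^{-2})$.

**Proof:** By Lemma 3.2.1, the measure
$$d\nu=\bigl(24|c_2|+4\cdot1_G\dot\psi^2+\kappa h+|\dot h|\bigr)d\mu$$
is finite. Let $\omega=\omega(x,t)$ be the oscillation of $\psi$ on $B$ if $\psi$ takes both signs on $B$, and let $\omega=0$ otherwise. We claim that, whenever $r<x$,
$$-\psi(x)\,b_\psi(x,t)\le t\nu(B)+\omega\sqrt{t\nu(B)}. \tag{17}$$

We may assume that $s=\psi(x)>0$. The total increase of $|\psi|$ on $B$ is at most
$$\Delta=\Bigl(t\int_{G\cap B}\dot\psi^2d\mu\Bigr)^{1/2}\le\tfrac12\sqrt{t\nu(B)} .$$
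If $s\le2\Delta$, the left side of (17) is at most $s^2$ when $\psi\ge0$ on $B$, and at most $s\omega$ otherwise. So (17) holds in this case.

Suppose now that $s>2\Delta$. Then $\psi\ge s/2$ on $[x-r,x]$, and $\psi(x+r)\ge-\Delta$. Put
$$v(w)=\int_x^wf^{-2},\qquad W=f^2\psi'=\frac{d\psi}{dv},\qquad K=\int_B|c_2|\,d\mu .$$
By (6), $-\psi W'=8c_2f^4$.

First, we treat the left endpoint of $B$. We have
$$s-\psi(x-r)=W(x)\,|v(x-r)|-\int_{x-r}^x\bigl(v(w)-v(x-r)\bigr)W'(w)\,dw .$$
In the integral, $s|W'|\le16|c_2|f^4$ and $(v(w)-v(x-r))f(w)^3\le t$, since $f$ is nonincreasing. Therefore
$$s\bigl(s-\psi(x-r)\bigr)\le sW(x)\,|v(x-r)|+16tK. \tag{18}$$

Second, we treat the right endpoint. Put $M=-sW(x)+8f(x)^3K$. Integrating $-\psi W'$ by parts gives
$$-\psi(w)W(w)+\int_0^{v(w)}W^2dv\le M\qquad(x<w\le x+r).$$
The integral is at least $(s-\psi(w))^2/v(w)$. In terms of $q=(s-\psi)/v$, this yields
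$$sq+v\psi\,\frac{dq}{dv}\le M .$$

Let $w_1$ be the first zero of $\psi$ in $(x,x+r]$, or $x+r$ if there is none. Extend $q$ continuously by $q(x)=-W(x)$. The maximum of $q$ on $[x,w_1]$ is attained either at $x$ or at a point where $dq/dv\ge0$. In both cases $sq\le M$ there. Hence $s(s-\psi(w_1))\le Mv(w_1)$. If $\psi(w_1)=0$, then $M>0$, so $s^2\le Mv(x+r)$. Also $-s\psi(x+r)\le\omega\Delta$. In all cases,
$$s\bigl(s-\psi(x+r)\bigr)\le Mv(x+r)+\omega\Delta. \tag{19}$$

Third, we compare the two sides by Sturm's argument. The functions $Y_\pm(r)=f(x\pm r)|v(x\pm r)|$ satisfy
$$Y_\pm''=(f''/f)(x\pm r)\,Y_\pm,\qquad Y_\pm(0)=0,\qquad Y_\pm'(0)=1/f(x).$$
As $f''/f$ is nonincreasing, $Y_-'Y_+-Y_+'Y_-$ is nondecreasing, hence nonnegative. So $Y_-/Y_+$ is nondecreasing, and $Y_+\le Y_-$. With the monotonicity of $f$ this gives
$$rf(x)f_+\le f(x)^3Y_+\le f(x)^3Y_-\le rf(x)f_-\le tf_- .$$

Average (18) and (19) with weights proportional to $f_-$ and $f_+$. Since $sW(x)\le f(x)^3h(x)$, we obtain
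$$-s\,b_\psi\le t\,h(x)(1-f_+/f_-)+24tK+\omega\Delta .$$
Finally, $1-f_+/f_-\le\min(1,\int_B\kappa\,d\mu)$ and $h(x)\le\min_Bh+\int_B|\dot h|d\mu$. So the first term is at most $t\int_B(\kappa h+|\dot h|)d\mu$, and (17) follows.

We now integrate over $x$ and let $t\to0$. The points with $r\ge x$ have mass at most $t$, and $b_\psi=O(t)$ there. For the others, (17), (8) and the Cauchy–Schwarz inequality apply. Thus
$$-\int\psi\,b_\psi\,d\mu\le O(t^2)+O(t)\Bigl(\int\omega^2d\mu\Bigr)^{1/2}.$$
By (8), $\int\omega\,d\mu\le2tV(\psi)$. Also $\sup_x\omega\to0$, since $\psi$ is uniformly continuous as a function of $u$. Hence $\int\omega^2d\mu=o(t)$.

If $\psi$ does not change sign beyond $k$, then $\omega\ne0$ only for balls that meet $[0,k]$, and so $\sup_x\omega=O(t)$. Both assertions now follow from (2) and (4). ∎

The exponent $3/2$ is attained when $\psi$ falls abruptly to zero and then dips to about $-m^{-1/2}$ on a set of mass about $1/m$.

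**Theorem 3.3.2** There is an analytic problem with completely monotone $f$ and $\Lambda<\infty$ such that $R_m-R_\infty\ge\varepsilon_mm^{-3/2}$ for infinitely many $m$.

**Proof:** We take
$$f(x)=\sum_{j\ge1}2^{-j}\lambda_je^{-\lambda_jx},\qquad1=\lambda_1>\lambda_2>\dots>0 .$$
For every choice of the rates, $f$ is analytic and
$$\tfrac12e^{-x}\le f\le1,\qquad|f'|\le f. \tag{20}$$
Thus estimates on a compact interval can be made independently of rates not yet chosen.

We construct blocks $T_j-Q_j-H_j$ supported in $[x_j,x_{j+1}]$, with $x_1=0$. At stage $j$ the numbers $x_j,\lambda_1,\dots,\lambda_j$ and $m_{j-1}$ are known, starting from $m_0=2$. Write $f_{\le j}$ for the sum of the first $j$ terms of $f$, and $f_{>j}$ for the rest. We make four choices in order.

1. Put $T_j=s\chi(x-x_j)$. Choose $0<s\le m_{j-1}^{-3}$ so small that $s\int|LT_j|d\mu\le2^{-j}$.

2. Choose a large integer $m=m_j\ge\max(m_{j-1}^6,2^{j+5})$, as specified at the end.

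3. Let $Q_j$ increase from $0$ to $s$ with $Q_j'=W\zeta f^{-2}$, where $f$ is the final density and $W$ is constant. The cut-off $\zeta$ rises from $0$ to $1$ on $[x_j+1,x_j+2]$ and returns to $0$ on $[y-\eta,y]$, with $\eta\le1$. By (20), $W\le1/(y-x_j-3)$, so $Q_j\to0$ locally uniformly as $y\to\infty$. Also $T_j-Q_j\le4We^{2y}\eta$ on $[y-\eta,y]$, and $LQ_j=W\zeta'f^{-4}$. Hence we can choose $y$ large and then $\eta$ small so that
$$\int Q_jf_{\le j}\,dx\le\frac1{2m^3},\qquad\int_y^\infty f_{\le j}\,dx\le\frac1m,\qquad\int|(T_j-Q_j)LQ_j|\,d\mu\le2^{-j}.$$

4. For a large $d>y$, put $\lambda_{j+1}=2^{j+1}/(md)$ and $x_{j+1}=4d$. Then $1/(2md)\le f_{>j}\le2/(md)$ on $[0,6d]$. Take $d$ so large that $\lambda_{j+1}<\lambda_j$, that $\int_0^yQ_j\,d\mu\le m^{-3}$, and that $f\le3/(md)$ and $|f'|\le3/(md^2)$ on $[d,4d]$. Set
$$H_j=\tau\,\chi(x/d-1)\,\chi(4-x/d),\qquad\tau=2^{-j}m^{-1/2}.$$
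These bounds give $\int|H_jLH_j|d\mu\le C\tau^2m=C4^{-j}$.

The sum $\psi_0$ of the blocks therefore has $\Lambda<\infty$. Choose an analytic $\psi=\psi_0+\phi$ so close to it that $\Lambda$ stays finite, $N(\phi)\le1$, and $|\phi|\le m_j^{-3}$ on $[x_j,\infty)$ for every $j$. Then $|\psi|<1$.

Fix $j$ and $m=m_j$. Below, $C_j$ denotes constants determined before $m_j$ is chosen. Let $\Phi$ be the sum of the earlier blocks and $T_j$, and let $\Gamma=s1_{(y,\infty)}+H_j$. The later blocks have disjoint supports and are bounded by $m^{-3}$, so
$$\psi=\Phi+\phi-\Gamma+\xi,\qquad\int|\xi|\,d\mu\le2m^{-3}.$$
By (20), $N(\Phi+\phi)\le C_j$. By (1), the density of $X'$ is at most $mf$, so $|D_m(\xi)|\le4m^{-2}$. Hence
$$D_m(\psi)\ge E\bigl[\psi(X)(\Gamma(X')-\Gamma(X))\bigr]-C_jm^{-2}.$$

If $X\le x_j+1$, the integrand vanishes unless $[x_j+1,x_j+2]$ contains no training point. This has probability at most $C_jm^{-2}$. On $X>x_j+1$ we may replace $\psi(X)$ by $s-\Gamma(X)$, with an error of at most $3m^{-3}$. The new integrand is nonnegative for $X\le y$. For $X>y$ it is at least $H_j(X)(s1_{\{X'\le y\}}-\tau)$. Since $EH_j(X)\le9\tau/m$,
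$$D_m(\psi)\ge s\tau\,P(2d\le X\le3d,\ X'\le y)-C_jm^{-2}.$$

The interval $[2d,3d]$ has mass at least $1/(2m)$. For $X$ in this interval, $X'\le y$ holds whenever $[0,y]$ contains a training point and $(y,6d]$ contains none. We have $\mu([0,y])\ge1/4$ and $\mu((y,6d])\le13/m$, so this event has probability at least $c$ for large $m$. Therefore
$$D_m(\psi)\ge c\,s\,2^{-j}m^{-3/2}-C_jm^{-2}.$$
In step 2 we take $m_j$ so large that the right side exceeds $2\varepsilon_mm^{-3/2}$. ∎

## 4 Results and discussion

The bounds in Theorems 3.1.2 and 3.2.1 of [8] have three parts. The first is the integral up to $k$ of the truncated Laplace series, with a remainder $O(m^{-N})$ that is derived for fixed $x$. The second is a boundary term, which on $(0,\infty)$ is at most $1/(m+1)$. The third is a tail term, which is at most $(m+1)(1-F(k))$.

Apply our Theorem 3.1.2 with $g=\delta=e^{-x}$, and take $k=m$. The explicit terms of [8] then add up to at most $R_\infty+O(1/m)$, while $R_m-R_\infty$ tends to zero as slowly as we please. So the remainder is not uniform in $x$, and computing more coefficients does not remove the difficulty.

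For decreasing $f$, inequality (13) is a substitute with no remainder and with the smaller tail bound $1-F(k)$. In exchange, $\Lambda(k)/m^2$ is replaced by its square root. By Theorem 3.2.4(i), both the square root and the term of order $1/m$ are necessary.

**Example 4.1 (Pareto distribution).** Let $f_i(x)=\alpha_i\beta^{\alpha_i}x^{-\alpha_i-1}$ for $x\ge\beta$, with a common scale and $\alpha_2>\alpha_1$. The mixture density is completely monotone, and $\psi(\infty)=1$. By (6), $c_2f$ is asymptotic to a positive multiple of $x^{2\alpha_1-\alpha_2-1}$. So $\Lambda<\infty$ exactly when $\alpha_2>2\alpha_1$. In that range (14) holds, with the boundary term evaluated at $\beta$, and the term of order $1/m$ in [8] can be removed.

**Example 4.2 (Exponential distribution).** For $f_i=\lambda_ie^{-\lambda_ix}$ with $\lambda_2>\lambda_1$, the function $c_2f$ is asymptotic to a positive multiple of $e^{(2\lambda_1-\lambda_2)x}$. So (14) holds when $\lambda_2>2\lambda_1$.

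An exponential *mixture* density shows that Theorem 3.3.1 cannot be made two-sided. Let $f=e^{-x}$ and $\phi_y(x)=\max(1-e^{2(x-y)},0)$. By (9), for $r<x\le y$,
$$b_{\phi_y}=\frac{f_+}{f_++f_-}\max\bigl(e^{2(x+r-y)}-1,\,0\bigr)\ge0 .$$
Also $b_{\phi_y}\ge0$ for $x>y$, because $\phi_y(x)=0$ there.

Take rapidly increasing integers $m_j$, and put $y_j=\log m_j$, $s_1=1/4$ and $s_{j+1}=s_j/m_j$. Let $\psi_j$ be the average of $\phi_y$ against a smooth probability density on $[y_j-1/m_j,y_j]$, and let $\psi=\sum s_j\psi_j$. The function $L\psi_j$ is supported in this interval, and $\int|L\psi_j|d\mu\le2m_j$. On the same interval $\psi\le4s_j/m_j$. Hence $\Lambda\le\sum s_j^2<\infty$.

For $r<x$ we have $\psi b_\psi\ge s_j^2\psi_jb_{\psi_j}\ge0$. This is at least $cs_j^2$ when $y_j-3\le x\le y_j-2$ and $4\le r\le5$. For $m=m_j$, (1) shows that $(X,|X'-X|)$ lies in this set with probability at least $c/m_j$. The points with $r\ge x$ contribute at most $C/m^2$, since $|\psi'|\le1$. Therefore
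$$R_{m_j}-R_\infty\le-\frac{cs_j^2}{m_j}+\frac C{m_j^2}\le-\frac{\varepsilon_{m_j}}{m_j}$$
if each $m_j$ is large enough. So the approach from below can be as slow as Theorem 3.2.2(ii) permits, even for a smooth problem with an exponential mixture density and a monotone likelihood ratio.

## 5 Conclusions

On a half-line, boundedness of all the Laplace coefficients gives no rate of convergence for the nearest neighbor risk, even for analytic densities with light tails. Absolute integrability of $c_2$ gives the sharp upper rate $o(m^{-1})$ for decreasing mixture densities and $o(m^{-3/2})$ for completely monotone ones. In either class, Cover's rate $m^{-2}$ is restored if in addition the posterior probability does not tend to $1/2$ at infinity. Table 1 collects these results.

Our shape conditions concern the mixture density, and the examples of Sections 3.2 and 3.3 are designed to control $c_2$ only. We do not know whether integrability of all the coefficients justifies termwise integration when $f$ is decreasing.

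## Tables

Table 1: Upper bounds for $R_m-R_\infty$ when $\Lambda<\infty$, for $C^2$ class densities with $f>0$ on $[\beta,\infty)$.

| Further assumption | Upper bound | Proof | Sharpness |
|---|---|---|---|
| Analytic, every $c_n$ bounded | no rate | – | Theorem 3.1.2 |
| $f$ decreasing | $o(m^{-1})$ | Theorem 3.2.2(ii) | Theorem 3.2.4(ii) |
| $f$ completely monotone | $o(m^{-3/2})$ | Theorem 3.3.1 | Theorem 3.3.2 |
| $f$ decreasing, $\psi(\infty)\ne0$ | $O(m^{-2})$ | Theorem 3.2.2(iii) | exact limit (14) |
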